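# The Probabilistic $p$-Center problem under Pressure with several fires

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Probabilistic $p$-Center problem under Pressure, due to Demange, Haddad and Murat, asks for $p$ shelters in an edge-weighted graph that minimize the expected largest evacuation distance when a random vertex burns. Evacuation paths avoid the fire, and people in the burning zone may flee in any direction. We study the problem when $f$ random vertices burn at once. For $2\le f\le n/2$, we give a randomized polynomial-time algorithm with ratio $O(\log f)$ on all $n$-vertex graphs with arbitrary lengths. It uses at most $p$ shelters, and $f$ is part of the input. The pressure rule is essential to this result: if people in burning zones choose the best direction, then for every fixed $f\ge6$ the problem is NP-hard to approximate within $n^{1-\varepsilon}$. We also give a $(3f+4)$-approximation, in time $n^{O(f)}$, for the worst case over all sets of $f$ fires.

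## 1. Introduction

A landscape is represented by a graph whose vertices are zones and whose edge lengths are travel times. Min $p$-Center asks for $p$ shelters minimizing the largest distance from a zone to a shelter. Its best polynomial approximation ratio is 2, unless P=NP (Hochbaum and Shmoys, 1985; Hsu and Nemhauser, 1979).

Demange, Haddad and Murat (2018, 2020) adapted this problem to wildfires. In their problem, Min P$p$CP, one uniformly random vertex burns and can no longer be entered. Its inhabitants act under pressure and may leave through the worst incident edge. These authors obtain the ratio $4\overline{deg}(G)+2$, where $\overline{deg}(G)$ is the average degree, provided that all lengths lie in an interval $[\ell,2\ell]$.

Their model allows a single outbreak. We allow $f$ simultaneous outbreaks and assume nothing about degrees or lengths. There are then $\binom nf$ scenarios, each with its own distances. A solution must be feasible in all of them, and very unlikely scenarios can have very long detours. Nevertheless, the ratio we obtain depends only on $f$, and only logarithmically.

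The reason is the pressure rule. It charges a solution for every long edge at an unsheltered vertex. We show that, with at least two fires, this charge pays for all detours through long edges. Without the rule, no comparable approximation is possible unless P=NP.

Section 2 defines the problems and describes their feasible solutions. Section 3 contains the hardness results and Section 4 the algorithms. Table 1 summarizes them.

| Objective | Lower bound (if P≠NP) | Upper bound |
|---|---|---|
| Expected radius, under pressure | $2-\varepsilon$ (Prop. 2) | $O(\log f)$ randomized and $O(f)$ deterministic, in polynomial time for $2\le f\le n/2$ (Th. 2) |
| Expected radius, without pressure | $n^{1-\varepsilon}$ for fixed $f\ge6$ (Th. 1) | |
| Worst radius, under pressure | | $3f+4$, in time $n^{O(f)}$ (Th. 3) |

*Table 1: Results for $f$ fires on general graphs with general lengths.*

## 2. The problem with several fires

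### 2.1. Definition of the problem

Let $G=(V,E,L)$ be an undirected graph with $n$ vertices and positive rational lengths $\ell_{uv}$, and let $1\le f<n$. A *scenario* is a set $F$ of $f$ burning vertices. We write $d^F$ for the distance in $G\setminus F$. For a set $C$ of shelters and $v\notin F$, we write $d^F(v,C)$ for the distance from $v$ to $C\setminus F$. The *evacuation distance* of $j$ is

$$
r^F(C,j)=\begin{cases}
0 & \text{if } j\in C,\\
d^F(j,C) & \text{if } j\notin C\cup F,\\
\max\limits_{u\in N(j)\setminus F}\{\ell_{ju}+d^F(u,C)\} & \text{if } j\in F\setminus C.
\end{cases}\tag{1}
$$

Here $N(j)$ is the neighborhood of $j$, and the last value is $+\infty$ if all neighbors burn. The *evacuation radius* is $r^F(C)=\max_j r^F(C,j)$. It is never smaller than the ordinary radius of $C$ in $G$. We call $C$ *feasible* if $r^F(C)$ is finite for every scenario.

Given $(G,p,f)$, we consider three problems over feasible sets of at most $p$ vertices.

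- **Min $f$-P$p$CP:** minimize the average $\mathbb E_f(C)$ of $r^F(C)$ over all scenarios. For $f=1$, this is Min P$p$CP.
- **Min $f$-R$p$CP:** minimize $\max_F r^F(C)$.
- **Min $f$-Calm $p$-Center:** minimize the average radius when the maximum in (1) is replaced by a minimum.

Adding a shelter increases no evacuation distance. We therefore assume $p<n$ and $|C|=p$.

### 2.2. Related work

Demange, Haddad and Murat (2020) characterize feasibility for $f=1$ through articulation components. Their approximation computes a feasible set of small ordinary radius. The worst-case problem for $f=1$ is studied by Demange, Gabrel, Haddad and Murat (2020). We know of no earlier approximation guarantee for either objective when $f\ge2$.

In fault-tolerant $p$-center problems (Chaudhuri et al., 1998; Khuller et al., 2000), centers fail but distances stay fixed. In source location, vertices of the network fail but distances are ignored. Our feasible sets are those of the source location problem solved by Nagamochi, Ishii and Ito (2001), and we use its matroid structure. Choosing disjoint balls and meeting them by matroid intersection follows Hochbaum and Shmoys (1986) and Chen et al. (2016).

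Chakrabarty, Conroy and Sarkar (2025) allow an arbitrary metric in each scenario. They rule out any finite ratio with three scenarios, and ask what can be done when the scenario graphs differ only slightly. Our algorithms concern a structured family of that general kind. Our Theorem 1 shares their idea of meeting three partitions at once, but has to realize these partitions by uniformly random fires in one graph.

Ceccarello et al. (2017) cluster uncertain graphs using sampled connection probabilities. We also sample such probabilities. Their objective is the connection probability itself, whereas we must control an expected maximum distance.

### 2.3. Feasible solutions

For $X\subseteq V$, let $N(X)$ be the set of vertices outside $X$ with a neighbor in $X$, and let $N[X]=X\cup N(X)$.

**Proposition 1.** *A set $C$ is feasible if and only if $|N(X)|\ge f+1$ for every nonempty $X\subseteq V\setminus C$.*

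*Proof.* If $|N(X)|\le f$, choose $v\in X$ and a scenario containing $N(X)$ but not $v$. Then $v$ reaches no shelter. Conversely, the condition forces every component of $G\setminus F$ to meet $C$. It also gives every vertex outside $C$ at least $f+1$ neighbors, so one of them does not burn. ∎

**Lemma 1.** *Let $\mathcal B$ be a family of disjoint nonempty vertex sets, and let $w$ be nonnegative vertex weights. In polynomial time, we can find a feasible set $C$ of size $p$ that meets every member of $\mathcal B$ and minimizes $w(V\setminus C)$, or decide that none exists.*

*Proof.* Put $I=V\setminus C$ and $g(X)=|N[X]|-f-1$. Feasibility means $|X|\le g(X)$ for all nonempty $X\subseteq I$. The function $g$ is integral, nondecreasing and submodular. By the theorem of Edmonds and Rota (see Oxley, 2011, Section 11.1), the sets $I$ satisfying such a condition are the independent sets of a matroid. To test independence, compute for each $v\in I$ a smallest subset of $V\setminus\{v\}$ meeting all paths from $v$ to $C$.

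The conditions $|I\cap B|\le|B|-1$, for $B\in\mathcal B$, define a partition matroid. We need a common independent set of size $n-p$ and minimum weight, which weighted matroid intersection provides (Schrijver, 2003, Chapter 41). ∎

### 2.4. Further notations

Let $q=f/n$, and let $\ell_m$ and $\ell_M$ be the smallest and largest edge lengths. The graph $G_t$ has vertex set $V$ and the edges of length at most $t$. Let $m(v)$ be the largest length of an edge at $v$, or 0 if $v$ is isolated. Put

$$
k_t(C)=|\{v\notin C: m(v)>t\}|,\qquad
\Lambda_R(C)=\sum_{v\notin C}(m(v)-R)^+=\int_R^\infty k_t(C)\,dt .
$$

Inside a probability $\mathbf P$ or an expectation $\mathbf E$, the scenario $F$ is uniformly random. The random set $\tilde F$ contains each vertex independently with probability $q$. Its size is binomial with integer mean $f$, so $f$ is a median (Kaas and Buhrman, 1980). Given its size, $\tilde F$ is uniform. Hence every nonnegative set function $\varphi$ that is nondecreasing, or nonincreasing, satisfies

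$$\mathbf E\,\varphi(F)\le2\,\mathbf E\,\varphi(\tilde F).\tag{2}$$

All constants hidden in $O(\cdot)$ are absolute.

## 3. Hardness results

We first note that the classical lower bound carries over.

**Proposition 2.** *For fixed $f$ and $\varepsilon>0$, Min $f$-P$p$CP is NP-hard to approximate within $2-\varepsilon$.*

*Proof.* Let $(J,k)$ be an instance of Dominating Set with $h$ vertices and $f<k\le h$. Complete $J$, giving length 1 to its edges and length 2 to the other pairs. Add a disjoint clique of $M>f+1$ vertices with lengths $1/2$, and set $p=k+f+1$.

A feasible set has at least $f+1$ shelters in the new clique. So if $J$ has no dominating set of size $k$, every radius is at least 2. Otherwise, take such a set together with $f+1$ vertices of the clique. Its radius is at most 4 in all scenarios, and at most 1 when $F$ avoids $J$. Its value is thus at most $1+3hf/M$, and it suffices to take $M=\lceil 6hf/\varepsilon\rceil$ (we may assume $\varepsilon<1$). ∎

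The rest of this section concerns Min $f$-Calm $p$-Center for a fixed $f\ge6$.

### 3.1. Outline of the reduction

We start from Vertex Cover in a graph whose edges are properly colored with three colors. Each vertex becomes a large clique, and each color receives its own scale of lengths. An uncovered edge of color 1, 2 or 3 forces a very long evacuation after 0, 2 or 6 particular vertices burn. If all edges are covered, one more particular vertex must burn, which is less likely by a factor close to $n$.

### 3.2. The transformation and its properties

Vertex Cover is NP-hard in graphs of maximum degree 3 (Garey et al., 1976). Inserting eight vertices on every edge increases the vertex cover number $\tau$ by four per edge (Demange, Haddad and Murat, 2020, Lemma 3). The resulting graph has girth at least 27. To color its edges properly with three colors, use distinct colors at each original vertex and extend along the paths.

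Take eight disjoint copies of such a graph. We obtain a colored graph $J$ for which it is NP-hard to distinguish $\tau(J)\le8k$ from $\tau(J)\ge8k+8$. We may assume $f\le8k\le|V(J)|$. Set $p=8k+7$.

Add a vertex $\beta$. For each vertex $u$ of $J$ and each color missing at $u$, add an edge $u\beta$ of that color, allowing parallel edges. Let $h=|V(J)|+1$, let $t\ge7h+f$, and put

$$n=ht,\qquad (w_1,w_2,w_3)=(1,2,4),\qquad (g_1,g_2,g_3)=(0,2,6),$$
$$(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=(1,n,n^3,n^7).$$

These numbers satisfy

$$g_j=2\sum_{i<j}w_i,\qquad g_j+1=\sum_{i\le j}w_i,\qquad \lambda_{j+1}=n^{g_j+1}.\tag{3}$$

The graph $G$ is built as follows.

1. Replace each vertex $u$, including $\beta$, by a clique $K_u$ of $t$ vertices with unit lengths.
2. Replace each edge $uv$ of color $j$ by $w_j$ edges of length $\lambda_j$ between $K_u$ and $K_v$. Their ends are called *ports*. No vertex is used as a port twice.
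3. Join all remaining pairs of vertices by edges of length $\lambda_4$.

**Lemma 2.** *If $\tau(J)\ge8k+8$, every solution has value at least $n$.*

*Proof.* Some edge $uv$ of $J$, say of color $j$, has no shelter in $K_u\cup K_v$. These two cliques contain $g_j$ ports of colors smaller than $j$. With probability at least $n^{-g_j}$, all these ports burn. Every remaining edge leaving $K_u\cup K_v$ then has length at least $\lambda_{j+1}$. The value is therefore at least $n^{-g_j}\lambda_{j+1}=n$. ∎

**Lemma 3.** *If $\tau(J)\le8k$, some solution has value at most $8h(16hf)^7$.*

*Proof.* Take a vertex cover of size $8k$. Place one shelter in each corresponding clique and seven in $K_\beta$, avoiding ports. Call ports and shelters *special*. There are at most $16h$ special vertices.

We claim that the radius is at most $2h\lambda_j$ whenever at most $g_j$ special vertices burn. On $V(J)\cup\{\beta\}$, keep each edge of color at most $j$ for which one of the corresponding edges of $G$ survives. Suppose that a component $X$ has no surviving shelter in its cliques. Then $\beta\notin X$, since $g_j\le6$. All shelters of $X$ burn, and each edge of color $i\le j$ leaving $X$ has at least $w_i$ burning ports. We use (3) in three cases.

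- If $|X|=1$, at least $g_j+1$ ports burn.
- If $2\le|X|\le21$, then $X$ induces a tree in $J$. Each of two leaves accounts for at least $g_j/2$ burning ports. Since $X$ contains an edge, a shelter burns as well.
- If $|X|\ge22$, then $X$ contains at least 21 edges. Degrees in $J$ are at most 3, so at least seven shelters burn.

Each case contradicts the assumption. Every clique also retains a vertex. So everyone can reach a shelter through at most $h$ cliques, using edges of length at most $\lambda_j$. This proves the claim.

In every scenario the radius is at most $2h\lambda_4$, since $p>f$. The probability that more than $g_j$ special vertices burn is at most $(16hf/n)^{g_j+1}$. The value is thus at most

$$2h+\sum_{j=1}^3 2h\lambda_{j+1}(16hf/n)^{g_j+1}\le8h(16hf)^7.\qquad∎$$

### 3.3. The theorem

**Theorem 1.** *For fixed $f\ge6$ and $\varepsilon>0$, Min $f$-Calm $p$-Center is NP-hard to approximate within $n^{1-\varepsilon}$, even with integer lengths at most $n^7$.*

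*Proof.* Take $t=h^c$, with a constant $c$ large enough that $t\ge7h+f$ and $8h(16hf)^7<n^\varepsilon$. The construction is polynomial, and Lemmas 2 and 3 give the gap. ∎

## 4. Approximation results

Until Section 4.5, we assume $2\le f\le n/2$ and denote by $C^*$ an optimal solution of Min $f$-P$p$CP. The following example shows why the ordinary radius is a poor guide.

**Example 1.** Arrange $f$ cliques of size $f+1$ in a row, and join consecutive cliques completely. Use unit lengths, except for negligible lengths on a Hamiltonian path that visits the cliques in order. The first clique is a feasible set of negligible radius, and no edge is longer than 1. However, $f$ random fires are expected to cut the path in a constant fraction of the cliques. The expected evacuation radius is $\Omega(f)$.

We proceed in three steps. Section 4.1 deals with long edges. Section 4.2 studies a relaxed distance in which a path may cross a fire for a fixed price. Section 4.3 converts these paths into true evacuation paths.

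### 4.1. Long edges

The pressure rule gives the following bound on an optimal solution.

**Lemma 4.** *If $R>16\,\mathbb E_f(C^*)$, then $q\Lambda_R(C^*)\le R/4$.*

*Proof.* Fix $t\ge R$, and let $k=\min\{k_t(C^*),\lfloor1/(2q)\rfloor\}$. Choose distinct vertices $v_1,\dots,v_k\notin C^*$ and edges $v_iu_i$ longer than $t$. The radius exceeds $t$ whenever some $v_i$ burns and $u_i$ does not. Each of these events has probability at least $q/2$, and any two occur together with probability at most $q^2$. Hence

$$\mathbf P[r^F(C^*)>t]\ge kq/2-k^2q^2/2\ge kq/4 .$$

By Markov's inequality, the left side is less than $1/16$. As $\lfloor1/(2q)\rfloor\ge1/(4q)$, we must have $k=k_t(C^*)$. Integrating over $t\ge R$ gives $q\Lambda_R(C^*)\le4\,\mathbb E_f(C^*)\le R/4$. ∎

Conversely, $k_t(C)$ controls how often edges longer than $t$ are needed. Given $C$, let $\nu_t(F)$ be the number of components of $G_t\setminus F$ without a shelter.

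**Lemma 5.** *If $C$ is feasible and meets every component of $G_t$, then $\mathbf E\,\nu_t(F)\le40\,q\,k_t(C)$.*

*Proof.* Let $k=k_t(C)$. Form a connected graph $\Gamma$ by adding to $G_t$ a vertex $\omega$ adjacent to all shelters. The *terminals* are $\omega$ and the $k$ vertices counted by $k_t(C)$. Proposition 1 gives the following property.

(T) If $S\subseteq V$ and $|S|\le f$, every component of $\Gamma\setminus S$ contains a terminal.

Moreover, $\Gamma\setminus F$ has $\nu_t(F)+1$ components. This settles the case $k=0$, so assume $k\ge1$.

*Removing edges.* While $\Gamma$ has an $(f+2)$-connected subgraph, delete an edge of that subgraph. This changes no component of $\Gamma\setminus S$ with $|S|\le f$. Every graph of average degree at least $4(f+1)$ has an $(f+2)$-connected subgraph (Mader, 1972). We may therefore assume

$$\sum_{v\in V}\deg_\Gamma(v)<4(f+1)(n+1)\le8fn.\tag{4}$$

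*Counting branches.* Fix $S\subseteq V$ with $|S|\le f-1$. In each component $K$ of $\Gamma\setminus S$, choose a terminal as root, taking $\omega$ when possible. For $s\in K\setminus\{\omega\}$, a *branch at $s$* is a component of $K\setminus\{s\}$ that does not contain the root. Its only neighbor in $\Gamma\setminus S$ is $s$. By (T), it contains a terminal, which is not $\omega$.

Any two branches are disjoint or nested. Indeed, let distinct branches $X$ at $s$ and $X'$ at $s'$ intersect. If $s'\notin X$, then $X\subseteq X'$ by connectedness, and the case $s\notin X'$ is symmetric. Otherwise each of $s,s'$ separates the other from the root, which is impossible.

Group the branches according to the terminals they contain. These terminal sets are disjoint or nested, so there are fewer than $2k$ groups. Each group is a chain $X_1\subsetneq\dots\subsetneq X_a$ of branches at $s_1,\dots,s_a$, with $s_i\in X_{i+1}$. For odd $i\le a-2$, put

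$$Y_i=X_{i+2}\setminus(X_i\cup\{s_i\}).$$

This set contains $s_{i+1}$ and no terminal, and all its neighbors lie in $S\cup\{s_i,s_{i+2}\}$. By (T), it has at least $f+1$ neighbors. So it can exist only if $|S|=f-1$, and then every vertex of $S$ has a neighbor in $Y_i$.

The sets $Y_i$ of one chain are disjoint subsets of $X_a\setminus X_1$. Two different chains are either disjoint, or one lies inside the smallest branch of the other. Thus all the sets $Y_i$ are disjoint. Let $y(S)$ be their number. There are at most $4k+2y(S)$ branches. We have $y(S)=0$ if $|S|<f-1$, and $y(S)\le\deg_\Gamma(v)$ for every $v\in S$.

*Adding the fires.* Draw the vertices of $F$ one at a time. Deleting $s$ increases the number of components by at most the number of branches at $s$. Each draw is uniform among at least $n/2$ vertices. Since $f\ge2$, the set $S$ before the last draw contains the first vertex drawn, whose expected degree is at most $8f$ by (4). Therefore

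$$\mathbf E\,\nu_t(F)\le\frac2n\,(4kf+16f)\le40qk.\qquad∎$$

**Remark 1.** Lemma 5 fails for $f=1$. Consider a long path with shelters at both ends, in which only the last edge is longer than $t$.

### 4.2. Paths that may cross fires

Fix $R>0$. Let $\pi(u,v)$ be the probability that some $u$–$v$ path of length at most $R$ avoids $\tilde F$, ends included. Put

$$\delta=\frac1{128f}.$$

The next observation is the reason why $\delta$, and hence the final ratio, does not depend on $n$.

**Lemma 6.** *The vertices of a tree with at most $n+1$ vertices can be covered by at most $4f$ subtrees, each with at most $1/q$ vertices.*

*Proof.* A walk around the tree lists all its vertices in at most $2n$ positions. Cut it into consecutive blocks of $\lfloor1/q\rfloor\ge1/(2q)$ positions, the last block possibly shorter. ∎

**Lemma 7.** *If $R>16\,\mathbb E_f(C^*)$, then for every $v\in V$ there is $c\in C^*$ with $\pi(v,c)\ge\delta$.*

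*Proof.* We have $\mathbf P[r^F(C^*)>R/4]\le1/4$ and $\mathbf P[v\in F]\le1/2$. So, with probability at least $1/4$, some path of length at most $R/4$ from $v$ to $C^*$ avoids $F$. By (2), such a path avoids $\tilde F$ with probability at least $1/8$.

Apply Lemma 6 to a shortest-path tree from $v$ spanning the vertices within distance $R/4$ in $G$. For one subtree $T$, with probability at least $1/(32f)$, a path of length at most $R/4$ from $v$ to $C^*\cap T$ avoids $\tilde F$. The whole of $T$ avoids $\tilde F$ with probability at least $(1-q)^{1/q}\ge1/4$.

Decreasing events are positively correlated under a product measure (Harris, 1960). So both events hold with probability at least $\delta$. Since $T$ has diameter at most $R/2$, any fixed $c\in C^*\cap T$ is suitable. ∎

Until the end of Section 4.3, we scale lengths so that $R=1$, and we write $H=G_2$. For any $A\subseteq V$, the *crossing cost* is

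$$\kappa^A(u,v)=\min\{\ell(P)+|V(P)\cap A| : P\text{ is a }u\text{–}v\text{ path in }H\}.$$

It satisfies the triangle inequality and is nondecreasing in $A$. We now show that a small chance of a short surviving path makes the crossing cost small with high probability. The proof uses a stopped exploration, a standard device in percolation theory.

**Lemma 8.** *If $\pi(u,v)\ge\eta>0$, then for every integer $k\ge0$,*

$$\mathbf P[\kappa^{\tilde F}(u,v)>2k+1]\le\eta^{-1}(3/4)^k .$$

*Proof.* For $S\subseteq V$, let $\mathcal E(S)$ be the event that some path of length at most 1 from $S$ to $v$ has no burning vertex outside $S$. Let $\psi(S)$ be its probability. The event grows with $S$ and depends only on the vertices outside $S$. Also, $\psi(\{u\})\ge\eta$, and $\psi(S)=1$ exactly when $v\in S$.

A *round* from $S$ starts with $U=S$. A vertex $y\notin U$ is *eligible* if it ends a path of length at most 1 from $S$ whose other vertices lie in $S\cup(U\setminus\tilde F)$. As long as there is an eligible vertex, add the first one in a fixed order to $U$ and reveal whether it burns. Let $S^+$ be the final set. At every stage, the vertices outside $U$ still burn independently with probability $q$. If $\mathcal E(S)$ holds, then $v\in S^+$: otherwise the first vertex outside $S^+$ on the path would be eligible.

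Call the round *successful* if $\psi(S^+)\ge\theta$, where $\theta=\min\{1,2\psi(S)\}$. We claim that this has probability at least $1/2$. This is clear if $\psi(S)=1$, so suppose $0<\psi(S)<1$.

Interrupt the round just before it first adds a vertex $y$ with $\psi(U\cup\{y\})\ge\theta$. An interruption implies success, and it must occur if $\mathcal E(S)$ holds. Given the history at the interruption, the probability of $\mathcal E(S)$ is at most that of $\mathcal E(U)$, namely $\psi(U)<\theta$. Thus

$$\psi(S)\le\theta\,\mathbf P[\text{success}],$$

which proves the claim.

Now put $S_0=\{u\}$ and $S_{i+1}=S_i^+$. Each round adds at most one unit of length and one burning vertex to a path from $u$. Hence $\kappa^{\tilde F}(u,y)\le2k+1$ for all $y\in S_k$.

Let $X$ be the number of successes in the first $k$ rounds. The claim holds conditionally on the earlier rounds, so $\mathbf E\,2^{-X}\le(3/4)^k$. If $v\notin S_k$, then $2^X\eta\le\psi(S_k)<1$. Markov's inequality applied to $2^{-X}$ completes the proof. ∎

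For a set $C$ of shelters, define

$$\rho(A)=\max_{v\in V}\ \min_{c\in C}\kappa^A(v,c),\qquad \bar\rho=\mathbf E\,\rho(F).$$

**Lemma 9.** *Suppose that every $v\in V$ has a sequence $v=y_0,y_1,y_2,y_3\in C$ with $\pi(y_i,y_{i+1})\ge\delta/4$ for $i=0,1,2$. Then every vertex is within distance 3 of $C$ in $H$, and $\bar\rho=O(\log f)$.*

*Proof.* A pair with $\pi>0$ is joined by a path of length at most 1, which gives the first assertion.

Take a shortest-path forest of $H$ rooted at $C$. Join its roots to a new vertex, and cover the resulting tree as in Lemma 6. In each subtree avoiding the new vertex, mark the vertex closest to the root. Every vertex of $V$ is joined inside one subtree, by a path of length at most 3, to a shelter or to a marked vertex.

The sequences of the marked vertices involve at most $12f$ consecutive pairs. Let $M_1$ be the largest number of vertices of $\tilde F$ in a subtree, and let $M_2$ be the largest crossing cost of one of these pairs. Then

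$$\rho(\tilde F)\le3+M_1+3M_2 .$$

Each subtree $T$ satisfies $\mathbf E\,2^{|T\cap\tilde F|}\le(1+q)^{1/q}\le e$. Together with Lemma 8, this gives

$$\mathbf P[M_1>k]\le4ef\,2^{-k},\qquad \mathbf P[M_2>2k+1]\le12f\cdot512f\,(3/4)^k .$$

Both $M_1$ and $M_2$ therefore have expectation $O(\log f)$. Inequality (2) transfers the bound from $\tilde F$ to $F$. ∎

### 4.3. Going round the fires

In this subsection, $C$ satisfies the following condition.

(C) The set $C$ is feasible, $q\Lambda_1(C)\le1/4$, and every vertex is within distance 3 of $C$ in $H$.

In particular, $\rho(F)\le f+3$ in every scenario. The next lemma replaces each crossing of a fire by a bounded detour, except near a small set of vertices.

**Lemma 10.** *To each scenario $F$ we can assign a set $\Sigma(F)\subseteq V\setminus F$ such that*

$$d^F(v,C\cup\Sigma(F))\le6\rho(F)+4\quad\text{for all }v\notin F,$$

*and $\mathbf E[(\rho(F)+1)\,|\Sigma(F)|]=O(\bar\rho+1)$.*

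*Proof.* Run Dijkstra's algorithm in $H$ from $C$, breaking ties by a fixed order. A step from $x$ to $y$ costs $\ell_{xy}$, plus 1 if $x\in F$. Let $D(v)\le\rho(F)$ be the resulting distance. The vertices are listed by nondecreasing $D$. The choice of the next vertex depends on $F$ only through the vertices already listed. This procedure makes sense for a set $F$ of any size.

For $z\in V$, let $a(z)$ be the first listed vertex within two edges of $z$ in $H$. Join $z$ to $a(z)$ by a path of at most two edges, chosen by a rule that depends only on its ends. Call $z$ *spoiled* if this path meets $F$, and let $Z$ be the set of spoiled vertices.

**Claim 1.** *For each $z$, we have $\mathbf E[(\rho(F)+1)\mathbf 1_{z\in Z}]\le\mu$, where $\mu=6q(\bar\rho+2)$.*

Write the path of $z$ as three vertices, with repetitions if necessary. Let $x(F)$ be the vertex in one fixed position. It is not listed before $a(z)$. So removing it from $F$ changes neither $a(z)$ nor the path.

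Consequently, the map $F\mapsto F\setminus\{x(F)\}$ is injective on the scenarios with $x(F)\in F$. It decreases $\rho$ by at most 1. By monotonicity, the average of $\rho$ over the sets of size $f-1$ is at most $\bar\rho$. Hence

$$\mathbf E[(\rho(F)+1)\mathbf 1_{x(F)\in F}]\le\frac{\binom n{f-1}}{\binom nf}(\bar\rho+2)\le2q(\bar\rho+2).$$

Summing over the three positions proves the claim.

Call $b\notin C\cup F$ *stuck* if $N_H[b]\subseteq Z$, and let $Q$ be the set of stuck vertices.

**Claim 2.** *For all $v\notin F$, we have $d^F(v,C\cup Q)\le6D(v)$.*

We use induction along the list. Take a path from $C$ to $v$ of cost $D(v)$. If it avoids $F$, we are done. Otherwise let $s$ be its last burning vertex, $b$ the next vertex, and $\ell'$ the length from $b$ to $v$. Then $D(v)\ge D(s)+1+\ell'$. If $b\in C\cup Q$, we are done again.

In the remaining case, some $z\in N_H[b]$ is not spoiled. Then $a(z)\notin F$ and $d^F(b,a(z))\le6$, as the edges of $H$ have length at most 2. Since $s$ is within two edges of $z$, we have $D(a(z))\le D(s)<D(v)$. By induction,

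$$d^F(v,C\cup Q)\le\ell'+6+6D(s)\le6D(v).$$

This proves the claim.

Let $\Sigma(F)$ be a maximal subset of $Q$ whose sets $N_H[b]\setminus F$ are pairwise disjoint. Every stuck vertex is within distance 4 of $\Sigma(F)$ in $G\setminus F$. With Claim 2, this gives the first assertion.

For the second assertion, we bound the contributions of three kinds of vertices $b\in\Sigma(F)$.

*Vertices with $m(b)>2$.* They are spoiled, and they belong to a fixed set of $k_2(C)\le\Lambda_1(C)\le1/(4q)$ vertices. By Claim 1, they contribute at most $\mu/(4q)$.

*Vertices with $|N_H[b]\setminus F|\ge f/4$.* Their sets $N_H[b]\setminus F$ are disjoint subsets of $Z$, so there are at most $4|Z|/f$ of them. They contribute at most $4n\mu/f=4\mu/q$.

*All other vertices.* Each $b\notin C$ with $m(b)\le2$ has at least $f+1$ neighbors in $H$. Fix $f$ of them in advance, and let $X$ be the number of these that burn. For $b$ to be of this third kind, we need $X>3f/4$.

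Given that one specified neighbor burns, $X-1$ is hypergeometric with $f-1$ draws and mean at most $(f-1)/2$. Such a variable exceeds its mean by $x\ge0$ with probability at most $e^{-2x^2/(f-1)}$ (Hoeffding, 1963). Writing $X$ as a sum of $f$ indicators, we obtain

$$\mathbf P[X>3f/4]\le\frac4{3f}\,\mathbf E[X\mathbf 1_{X>3f/4}]\le\frac{4q}3\exp\Big(-\frac{(f-2)^2}{8(f-1)}\Big).$$

Since $\rho(F)+1\le f+4$ and $nq=f$, these vertices contribute at most

$$\frac43f(f+4)\exp\Big(-\frac{(f-2)^2}{8(f-1)}\Big)=O(1).$$

As $\mu/q=6(\bar\rho+2)$, the total is $O(\bar\rho+1)$. ∎

**Proposition 3.** *If $C$ satisfies (C), then $\mathbb E_f(C)=O(\bar\rho+1)$.*

*Proof.* Fix $F$, and write $\Sigma=\Sigma(F)$ and $\Delta=6\rho(F)+4$. Partition $V\setminus F$ into at most $|\Sigma|+1$ cells. The first cell consists of the vertices within distance $\Delta$ of $C$ in $G\setminus F$. Each other cell lies within distance $\Delta$ of one vertex of $\Sigma$.

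Contract the cells in $G\setminus F$. The resulting graph is connected, because $C$ is feasible. Let $c_t$ be its number of components when only the edges of length at most $t$ are kept. By Kruskal's algorithm, a minimum spanning tree has weight $\int_0^\infty(c_t-1)\,dt$. We have both $c_t-1\le|\Sigma|$ and $c_t-1\le\nu_t(F)$. Following this tree to the first cell gives, for all $v\notin F$,

$$d^F(v,C)\le(2|\Sigma|+1)\Delta+2|\Sigma|+\int_2^\infty\nu_t(F)\,dt .$$

By Lemma 10, the first two terms have expectation $O(\bar\rho+1)$. Lemma 5 applies for every $t\ge2$, so the integral has expectation at most $40q\Lambda_2(C)\le10$.

It remains to add the first edge taken from a burning vertex without a shelter. Its length is at most $1+\sum_{j\in F\setminus C}(m(j)-1)^+$. This has expectation $1+q\Lambda_1(C)\le5/4$. ∎

### 4.4. The algorithm

We return to the original lengths. Let $K=O(\log(n\ell_M/\ell_m))$ be the number of values of $R$ tried below, and let $\varepsilon>0$ be the permitted probability of error.

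**Algorithm 1.**

1. Use Lemma 1 to find a feasible set $C_0$ of size $p$. If there is none, report this and stop.
2. For $R=\ell_m,2\ell_m,4\ell_m,\dots$, while $R\le32n\ell_M$:
   - (a) Draw $\Theta(f\log(nK/\varepsilon))$ independent copies of $\tilde F$.
   - (b) For each $v$, let $B(v)$ consist of $v$ and of all vertices joined to $v$ by a surviving path of length at most $R$ in at least a fraction $\delta/2$ of the copies.
   - (c) Select a maximal family $\mathcal B$ of pairwise disjoint sets $B(v)$.
   - (d) Apply Lemma 1 to $\mathcal B$, with $w(v)=(m(v)-R)^+$. If it gives a set $C$ with $q\Lambda_R(C)\le R/4$, return $C$.
3. Return $C_0$.

**Theorem 2.** *Let $2\le f\le n/2$. Algorithm 1 runs in time polynomial in the size of $(G,p,f)$ and in $\log(1/\varepsilon)$. It returns a feasible solution of Min $f$-P$p$CP whenever one exists. With probability at least $1-\varepsilon$, this solution has value $O(\log f)\cdot\mathbb E_f(C^*)$. A deterministic polynomial-time variant guarantees the ratio $O(f)$.*

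*Proof.* The running time and feasibility follow from Lemma 1 and shortest-path computations. By the Chernoff bounds, with probability at least $1-\varepsilon$, for all tested $R$ and all $u,v$,

$$\pi(v,u)\ge\delta\ \Longrightarrow\ u\in B(v)\ \Longrightarrow\ \pi(v,u)\ge\delta/4 .\tag{5}$$

Assume that (5) holds.

We have $\ell_m\le\mathbb E_f(C^*)\le n\ell_M$. So some value of $R$ in the list satisfies $16\,\mathbb E_f(C^*)<R\le32\,\mathbb E_f(C^*)$. For this value, $C^*$ meets every $B(v)$ by Lemma 7, and $q\Lambda_R(C^*)\le R/4$ by Lemma 4. The algorithm therefore returns in step (d), with $R\le32\,\mathbb E_f(C^*)$.

Let $C$ be the returned set, and let $v\in V$. By maximality, $B(v)$ shares a vertex $z$ with some $B(u)\in\mathcal B$, and $B(u)$ contains a shelter $c$. By (5) and the symmetry of $\pi$, the sequence $v,z,u,c$ satisfies the hypothesis of Lemma 9. After scaling, $C$ thus satisfies (C), and $\bar\rho=O(\log f)$. Proposition 3 gives $\mathbb E_f(C)=O(R\log f)$.

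For the deterministic variant, let $B(v)$ be the ordinary ball of radius $R$ around $v$. It contains every $u$ with $\pi(v,u)>0$, so the algorithm again stops with $R\le32\,\mathbb E_f(C^*)$. Condition (C) still holds, and we apply Proposition 3 with $\bar\rho\le f+3$. ∎

### 4.5. The worst scenario

Lemma 1 also yields an algorithm for the robust objective. Here the disjoint balls may come from different scenarios, and we choose them by local improvement.

**Theorem 3.** *For every $f\ge1$, Min $f$-R$p$CP can be approximated within $3f+4$ using $n^{O(f)}$ arithmetic operations.*

*Proof.* The optimal value is one of the $n^{O(f)}$ numbers $d^F(u,v)$ and $\ell_{ju}+d^F(u,v)$. We try each of them and keep the best solution found. It suffices to analyze the correct value $R$.

A *ball* is a set $B^F(v)=\{u\notin F:d^F(v,u)\le R\}$, where $F$ is a scenario and $v\notin F$. An optimal solution meets every ball. It also contains every vertex with $m(v)>R$, since some scenario burns $v$ and spares the other end of its longest edge.

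We maintain a family $\mathcal B$ of disjoint balls, initially empty. By Lemma 1, we find a feasible set $C$ of size $p$ that meets all these balls and has $\Lambda_R(C)=0$. If $d^F(v,C)\le(3f+3)R$ for all $F$ and all $v\notin F$, every evacuation radius is at most $(3f+4)R$, and we stop.

Otherwise, take a violating pair $(F,v)$ and a shortest path from $v$ to $C$ in $G\setminus F$. Each of its edges has an end outside $C$, and so has length at most $R$. We can therefore choose $v_0=v,v_1,\dots,v_f$ along it so that $d^F(v_i,C)$ drops at each step by an amount in $(2R,3R]$. The $f+1$ balls $B^F(v_i)$ are disjoint, and $d^F(v_i,C)>3R$ for all $i$.

A ball contains shortest paths, in its own scenario, from its center to all its vertices. So a member of $\mathcal B$ that avoids $F$ has diameter at most $2R$ in $G\setminus F$. Since it contains a shelter, it meets none of the balls $B^F(v_i)$.

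At most $f$ members of $\mathcal B$ meet $F$. Replace them by the $f+1$ new balls, and recompute $C$. The family remains disjoint and grows, so this happens at most $n$ times. ∎

## 5. Conclusion

Shelter location under pressure remains approximable with many simultaneous fires, on all graphs and with arbitrary lengths. The ratio is constant for every fixed $f\ge2$ and grows at most logarithmically up to $f=n/2$. The pressure rule was introduced to describe behavior in an emergency. Theorems 1 and 2 show that, for fixed $f\ge6$, it also makes the difference between a constant ratio and hardness within $n^{1-\varepsilon}$.

We have not optimized the constants in Theorem 2. Its proof uses the uniform distribution of fires and, by Remark 1, does not cover a single fire. The main remaining question is whether a ratio independent of $f$ is possible, for the expected radius or for the worst one.

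## References

Ceccarello, M., Fantozzi, C., Pietracaprina, A., Pucci, G., Vandin, F., 2017. Clustering uncertain graphs. *Proc. VLDB Endowment* 11. arXiv:1612.06675.

Chakrabarty, D., Conroy, J., Sarkar, A., 2025. Clustering in varying metrics. arXiv:2510.07860.

Chaudhuri, S., Garg, N., Ravi, R., 1998. The $p$-neighbor $k$-center problem. *Information Processing Letters* 65.

Chen, D.Z., Li, J., Liang, H., Wang, H., 2016. Matroid and knapsack center problems. *Algorithmica* 75.

Demange, M., Gabrel, V., Haddad, M.A., Murat, C., 2020. A robust $p$-Center problem under pressure to locate shelters in wildfire context. *EURO Journal on Computational Optimization* 8.

Demange, M., Haddad, M.A., Murat, C., 2018. The probabilistic $k$-center problem. *CEUR Workshop Proceedings* 2146.

Demange, M., Haddad, M.A., Murat, C., 2020. Hardness and approximation of the Probabilistic $p$-Center problem under Pressure. arXiv preprint, September 2020.

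Garey, M.R., Johnson, D.S., Stockmeyer, L., 1976. Some simplified NP-complete graph problems. *Theoretical Computer Science* 1.

Harris, T.E., 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philosophical Society* 56.

Hochbaum, D.S., Shmoys, D.B., 1985. A best possible heuristic for the $k$-center problem. *Mathematics of Operations Research* 10.

Hochbaum, D.S., Shmoys, D.B., 1986. A unified approach to approximation algorithms for bottleneck problems. *Journal of the ACM* 33.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Hsu, W.-L., Nemhauser, G.L., 1979. Easy and hard bottleneck location problems. *Discrete Applied Mathematics* 1.

Kaas, R., Buhrman, J.M., 1980. Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34.

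Khuller, S., Pless, R., Sussmann, Y.J., 2000. Fault tolerant $K$-center problems. *Theoretical Computer Science* 242.

Mader, W., 1972. Existenz $n$-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte. *Abh. Math. Sem. Univ. Hamburg* 37.

Nagamochi, H., Ishii, T., Ito, H., 2001. Minimum cost source location problem with vertex-connectivity requirements in digraphs. *Information Processing Letters* 80.

Oxley, J., 2011. *Matroid Theory*, second edition. Oxford University Press.

Schrijver, A., 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.
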